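# REALIZABILITY IS EXPENSIVE: THE COMPLEXITY OF PROBABILITY REPAIR FOR SIGNED COUNTERFACTUAL TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projecting a signed counterfactual estimate onto probability laws never increases its kernel error. We study the worst-case time needed to compute this repair to accuracy $\varepsilon$, when the dimension and the target's size and total variation are polynomial in $1/\varepsilon$. For the Gaussian kernel on $[0,1]^d$, with bandwidth between $1$ and $\sqrt d$, time $\exp(\varepsilon^{-2-o(1)})$ suffices. Under the randomized exponential time hypothesis, the exponent 2 is optimal. The lower bound covers arbitrary generators and targets with arbitrarily small fixed negative mass that lie within any fixed power of $\varepsilon$ of a law. It extends to Matérn kernels and energy distance. If generated outcomes may leave the cube, a new algorithm for polynomial optimization on the sphere lowers the Gaussian exponent to 1, and the same hypothesis gives a lower bound of $2/3$. Finally, for every $c>0$ we construct conditional models in which a signed estimator attains error $O(n^{-1/2})$ in polynomial time, while no polynomial-time generator attains $n^{-c}$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

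## 1 INTRODUCTION

A counterfactual generator often has to produce many outcomes together, such as the laboratory values a patient would have under a new drug. Doubly robust estimates of their joint law can have negative mass and then cannot be sampled.

Anonymous (2026) addresses this with orthogonal embedding projection (OEP), which returns the nearest probability law in a kernel distance. Theorems 5–6 of that paper show that the repair costs no accuracy. Its Corollary 14 reaches accuracy $\varepsilon$ on $[0,1]^d$ with about $\varepsilon^{-d}$ support points. We ask how much of this cost a better support, solver, or generator could remove.

Three binary outcomes show the difficulty. Put

$$Q(000)=Q(111)=-\tfrac14,\qquad Q(y)=\tfrac14\quad\text{for the other six strings}.$$

Every pair of coordinates is uniform on $\{01,10\}$. The target therefore asserts that three bits are pairwise different. A signed measure can describe the solutions of a constraint system without exhibiting one, whereas a generator has to produce them.

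Theorem 1 turns this observation into a lower bound, using systems that do have solutions. Theorem 2 shows that the obstruction can survive access to training data. Theorem 3 matches the lower bound on the cube and gives a faster repair when the support constraint is dropped. The faster repair rests on Theorem 4, which lowers the accuracy exponent in polynomial optimization on the sphere from 2 to 1.

Membership in moment cones is known to be NP-hard (Gharibian, 2010; Dickinson & Gijben, 2014). Our results identify the accuracy exponent, and the main lower bound holds for targets that are almost probability laws. Appendix C compares earlier work and credits the ideas used in the proofs.

## 2 WHEN IS REPAIR INTRACTABLE?

### 2.1 The repair problem

For a signed measure $\mu$ of mass zero, write

$$\|\mu\|_\tau^2=\iint e^{-\tau|y-y'|^2/2}\,d\mu(y)\,d\mu(y'),\qquad \|\mu\|^2=\int_0^\infty\|\mu\|_\tau^2\,d\nu(\tau).\tag{1}$$

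Here $\nu$ is a fixed nonzero measure on $(0,\infty)$ with $\int\min(1,\tau)\,d\nu<\infty$. We call this a *radial distance*. The *Gaussian distance* has $\nu=\delta_1$. Other choices give the Laplace, Matérn, and inverse multiquadric kernels. The choice $d\nu=\tau^{-3/2}d\tau$ gives energy distance, the multivariate version of the CDF distance used by OEP.

The outcome space is $\mathcal Y=[0,s]^d$, for any prescribed $s=s(d)\in[d^{-1/2},1]$. After rescaling, this is the unit cube with bandwidth $1/s$. A *target* is a list

$$Q=\sum_{i=1}^n w_i\delta_{y_i},\qquad \sum_iw_i=1,\qquad B=\sum_i|w_i|.$$

For $\mathcal Z=\mathcal Y$ or $\mathbb R^d$, let $\Delta_{\mathcal Z}(Q)$ be the infimum of $\|P-Q\|$ over laws on $\mathcal Z$. For $0<\varepsilon\le1/2$, an *$\varepsilon$-repair on $\mathcal Z$* is a law $G$ on $\mathcal Z$ with

$$\|G-Q\|\le\Delta_{\mathcal Z}(Q)+\varepsilon.$$

It preserves rates, since $\|G-P\|\le2\|Q-P\|+\varepsilon$ for every law $P$ on $\mathcal Z$.

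An algorithm may represent $G$ by any randomized program, which we call a generator. It must succeed with probability at least $2/3$, and its running time includes one draw. We suppress rounding to polynomially many bits. The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error algorithm decides $N$-variable 3SAT in time $O(2^{cN})$.

### 2.2 A nearly realizable target can be hard to repair

**Theorem 1 (Cost of repair).** *Fix a radial distance, $K\ge1$, $0<\kappa<1$, and $\beta>0$. Consider targets with atoms in $\mathcal Y$, negative mass at most $\kappa$, and*

$$\Delta_{\mathcal Y}(Q)\le\varepsilon^K,\qquad n,d\le\varepsilon^{-O(1)}.$$

*The task is to return a generator with $\|G-Q\|\le2\varepsilon$. Under rETH, no algorithm does this for all small $\varepsilon$*

*(i) in time $\exp(\varepsilon^{-2+\beta})$, if the generator must take values in $\mathcal Y$;*

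*(ii) in time $\exp(\varepsilon^{-2/3+\beta})$, if it may take any value in $\mathbb R^d$.*

*Neither task has a polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.*

Every $\varepsilon$-repair solves this task. So does a projection that is approximate within the multiplicative factor $\varepsilon^{1-K}$.

**Example: the support size in OEP.** The instances in part (i) have $d\asymp\varepsilon^{-2}$. A support of size $\varepsilon^{-d}$ then has $\exp\{O(d\log d)\}$ points, while Theorem 1 excludes time $\exp(d^{1-\beta})$ for every $\beta>0$. The exponential dependence on dimension in OEP is therefore essentially necessary for a general-purpose repair.

### 2.3 Can training data remove the cost?

A learner also sees real outcomes. Let $(X_i,A_i,Y_i)$, $i\le n$, be independent observations, and let $P_v$ be the law of $Y^a$ given $V=v$. The risk of an estimate is $(\mathbb E\|\widehat P_V-P_V\|^2)^{1/2}$, with $V$ drawn afresh.

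**Theorem 2 (Signed estimation versus generation).** *Fix a radial distance and $c>0$. There are models $\mathcal F_n$ with known propensity $1/2$, covariates $V=X$ of polynomial bit length, and outcomes in $\mathcal Y$ with $d=O(n)$, such that:*

*(i) A polynomial-time signed estimator has risk $O(n^{-1/2})$ uniformly over $\mathcal F_n$. So does its exact projection onto probability laws.*

*(ii) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every polynomial-time learner of conditional generators has worst-case risk above $n^{-c}$ for infinitely many $n$. This holds even for generators with values in $\mathbb R^d$.*

The signed estimator uses the known structure of the model and needs no data. The competing learner has both the same knowledge and the data. Thus the accuracy guarantee of exact projection has no polynomial-time counterpart, even with a loss in the rate exponent. Appendix A proves both theorems.

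## 3 HOW FAST CAN A TARGET BE REPAIRED?

**Theorem 3 (Gaussian repair).** *Use the Gaussian distance and put $\Lambda=\log(edB/\varepsilon)$.*

*(i) For a target with atoms in $\mathcal Y$, an $\varepsilon$-repair on $\mathcal Y$ can be computed in time $\operatorname{poly}(n,B)\exp(\varepsilon^{-2}\Lambda^{O(1)})$.*

*(ii) For any target, an $\varepsilon$-repair on $\mathbb R^d$ can be computed in randomized time $\operatorname{poly}(n,B)\exp(\varepsilon^{-1}\Lambda^{O(1)})$.*

*Both algorithms return a finitely supported law.*

Under rETH, Theorems 1 and 3 show that the accuracy exponent on the cube is exactly 2. They also show that keeping generated outcomes inside the cube is strictly harder than making their probabilities nonnegative.

Part (ii) follows from a result about polynomials. Tensor norms $\|\cdot\|_F$ are Frobenius norms.

**Theorem 4 (Polynomials on the sphere).** *Let $p(x)=\sum_{j=0}^J\langle T_j,x^{\otimes j}\rangle$, with $J\ge3$ and symmetric tensors on $\mathbb R^d$ satisfying $\sum_j\|T_j\|_F^2\le1$. With probability at least $2/3$, a randomized algorithm finds a unit vector $x$ with $p(x)\ge\max_{|y|=1}p(y)-\varepsilon$ in time*

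$$\exp\big[\varepsilon^{-1}\{J\log(ed/\varepsilon)\}^{O(1)}\big].$$

Such a polynomial can depend appreciably on $\varepsilon^{-2}$ directions, so enumerating its important directions gives exponent 2. We enumerate only about $\varepsilon^{-1}$ directions and cover the rest by convex cells on which $p$ is nearly quadratic.

An improvement of Theorem 3(ii) would have a consequence for spiked tensors.

**Proposition 5 (A barrier at exponent one).** *Suppose Theorem 3(ii) holds, for some generator output, with $\varepsilon^{-1}$ replaced by $\varepsilon^{-1+\beta}$, where $0<\beta<1$. Let $W\in\mathbb R^{d\times d\times d}$ have independent standard normal entries. Then, for a constant $\lambda_0$, a test with vanishing error distinguishes $W$ from $W+\lambda_0\sqrt d\,v^{\otimes3}$, for an unknown unit vector $v$, in time $\exp(d^{1-\beta+o(1)})$.*

Low-degree calculations predict that no such test exists (Kunisky et al., 2019), but this remains a conjecture. The reduction uses targets with $B$ polynomial in $d$. Appendix B proves the results of this section.

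## 4 DISCUSSION

Probability repair preserves accuracy, but in high dimension it can require exponential time. For the Gaussian distance on the cube, we determine the exponent under rETH. On $\mathbb R^d$, that hypothesis leaves it between $2/3$ and $1$, and Proposition 5 closes the gap only under a further conjecture. We do not prove upper bounds for the other radial distances.

These are worst-case results, and Theorem 2 needs a rich conditioning variable. With a fixed number of strata, overlap, and a bounded kernel, the normalized inverse-propensity law has error $O_p(n^{-1/2})$. It is supported on the treated outcomes. Projecting onto laws on those outcomes is therefore a quadratic program that adds only $O_p(n^{-1/2})$ error. The difficulty arises when the observed outcomes provide no suitable support at a new covariate value.

## A LOWER BOUNDS

We write $Pf=\int f\,dP$. The RKHS of $e^{-\tau|y-y'|^2/2}$ consists of the functions

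$$f(y)=e^{-\tau|y|^2/2}\sum_\alpha u_\alpha y^\alpha\quad\text{with}\quad\|f\|_{\mathcal H_\tau}^2=\sum_\alpha\alpha!\,\tau^{-|\alpha|}u_\alpha^2<\infty\tag{2}$$

(Minh, 2010). It satisfies $|\mu f|\le\|\mu\|_\tau\|f\|_{\mathcal H_\tau}$.

We use the following form of the PCP theorem. There are constants $0<\gamma<1$ and $D$ with this property. Consider formulas $\Phi$ with $m$ clauses, each on three distinct variables, and at most $D$ occurrences of each variable. Call $\Phi$ *far* if every assignment violates at least $\gamma m$ clauses. Distinguishing satisfiable from far formulas is NP-hard. Under rETH, it cannot be done in time $\exp(m^{1-\beta})$ for any $\beta>0$. This combines sparsification (Impagliazzo et al., 2001), quasilinear PCPs (Dinur, 2007), and occurrence reduction (Papadimitriou & Yannakakis, 1991).

Fix an integer $r\ge2$. Constants in this appendix depend only on $r,\kappa,\nu,\gamma,D$.

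**Proposition 6 (Reduction).** *Let $d=8^{3r+2}rm$. From $\Phi$, one can compute homogeneous polynomials $q_2,q_4$ and sample a target $Q_\Phi$ in polynomial time. The target lies on $\{0,d^{-1/2}\}^d$ and has negative mass at most $\kappa$. For constants $c_0,C>0$:*

*(a) If $\Phi$ is far, then $q_2\ge0$ on $[0,\infty)^d$ and $q_4\ge0$ on $\mathbb R^d$.*

*(b) If $\Phi$ is satisfiable, a law $P_\Phi$ on $\{0,d^{-1/2}\}^d$ has $\mathbb E\|Q_\Phi-P_\Phi\|^2\le Cd^{-r/2}$.*

*(c) In case (b), every law $G$ on $[0,\infty)^d$ with $\|G-P_\Phi\|\le c_0d^{-1/2}$ has $G(q_2<0)\ge c_0$. Every law on $\mathbb R^d$ with $\|G-P_\Phi\|\le c_0d^{-3/2}$ has $G(q_4<0)\ge c_0$.*

### A.1 The constraint system and part (a)

Identify the additive group of the field $\mathbb F_8$ with $\mathbb F_2^3$. For a clause $\mathsf c$, let $u_{\mathsf c}\in\mathbb F_8$ be its falsifying assignment. An assignment $x$ satisfies the clause exactly when $x_{\mathsf c}+u_{\mathsf c}$ is invertible.

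Create a *node* $(\mathsf c,j)$ for each clause and each group $j\in[r]$. Suppressing the clause, a *label* for this node is a tuple

$$\big(w_j,\ z_j,\ (a_{jk})_{k\le r},\ (b_{kj})_{k\le r},\ (t_k)_{k\le r}\big)\in\mathbb F_8^{3r+2}.$$

The three bits of $w_j+\mathbf 1(j=1)u_{\mathsf c}$ are the label's *shares* of the clause's variables. The intended equations are

$$a_{jk}+b_{jk}=w_jz_k,\qquad t_j=\sum_k(a_{jk}+b_{kj}),\qquad\sum_jt_j=1.\tag{3}$$

Form a graph on the $d$ node–label pairs. Join two distinct pairs in any of these cases:

1. They have the same node.
2. They are in the same group and give different shares of a common variable.
3. They are in the same clause and different groups, and either their vectors $t$ differ or they violate an equation in (3) all of whose entries occur in the two labels.

The graph has bounded degree. Let $M$ be its adjacency matrix.

An independent set labels each node at most once and defines consistent shares $x_{ij}$ for variable $i$ in group $j$. Set unspecified shares to zero and put $x_i=\sum_jx_{ij}$. If all $r$ nodes of a clause are labelled, summing (3) gives

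$$1=\Big(\sum_jw_j\Big)\Big(\sum_kz_k\Big)=(x_{\mathsf c}+u_{\mathsf c})\sum_kz_k.$$

Hence $x$ satisfies that clause. For a far formula, every independent set therefore has at most $(r-\gamma)m$ elements.

The Motzkin–Straus (1965) theorem states that $y^\top(I+M)y\ge(\sum_iy_i)^2/\alpha$ for $y\ge0$, where $\alpha$ is the independence number. Part (a) follows with

$$q_2(y)=y^\top(I+M)y-\frac{(\sum_iy_i)^2}{(r-\gamma)m},\qquad q_4(y)=d\,q_2(y_1^2,\ldots,y_d^2).\tag{4}$$

### A.2 The signed target and part (b)

**A law on solutions.** Fix a satisfying assignment $x$. Independently for each variable, draw uniform shares with sum $x_i$. These determine the $w_j$. Independently for each clause, draw $(z_j)$ uniformly with sum $(x_{\mathsf c}+u_{\mathsf c})^{-1}$, and draw all $a_{jk}$ uniformly. Define $b$ and $t$ by the first two equations in (3). The third then holds.

The labels form an independent set of size $rm$. Let $Y$ be its indicator vector divided by $\sqrt d$, and let $P$ be the law of $Y$. Split $Y=(Y_1,\ldots,Y_r)$ by group.

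**Any $r-1$ groups can be sampled without $x$.** Omit group $l$. The variables $x_{ij},z_j,a_{jk}$ with $j\ne l$ are independent and uniform. For $k\neq l$, the variable $b_{lk}=w_lz_k+a_{lk}$ is masked by the omitted $a_{lk}$. These variables are thus also uniform, and independent of each other and of the preceding ones. Equation (3) determines every other entry in the retained labels, including $t_l=1+\sum_{j\ne l}t_j$. This sampling procedure uses only $\Phi$, and it can be run on any formula.

For $S\subseteq[r]$, let $P_S$ be the law obtained by replacing each $Y_j$, $j\in S$, by an independent draw from its marginal. Every $P_S$ with $S\ne\emptyset$ can be sampled without $x$. Define the mass-one signed measure

$$Q^0=\sum_{S\ne\emptyset}(-1)^{|S|+1}P_S.$$

**The measure $Q^0$ is close to $P$.** Fix $\tau$. The Gaussian feature map is a tensor product $\bigotimes_j\phi_j$ over groups. With $\mu_j=\mathbb E\phi_j(Y_j)$, the embedding of $P-Q^0=\sum_S(-1)^{|S|}P_S$ is $\mathbb E\bigotimes_j\{\phi_j(Y_j)-\mu_j\}$. For an independent copy $Y'$,

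$$\|P-Q^0\|_\tau^2=\mathbb E\prod_{j=1}^r\big\{K_j-\mathbb E(K_j\mid Y)-\mathbb E(K_j\mid Y')+\mathbb EK_j\big\}.\tag{5}$$

Here $K_j=e^{-\tau N_j/d}$, and $N_j$ counts the nodes of group $j$ labelled differently by $Y$ and $Y'$.

The count $N_j$ is a function of $O(m)$ independent blocks of randomness, one for each variable and clause in each copy. Changing a block changes $N_j$ by at most $D$. The bounded-differences inequality gives $\|N_j-\mathbb EN_j\|_{L_r}\le C\sqrt m$. Also $\mathbb EN_j\ge7m/8$, because each $z_j$ is uniform.

For $u\ge0$ and $\bar u>0$,

$$|e^{-\tau u}-e^{-\tau\bar u}|\le\min(\tau,2/\bar u)\,|u-\bar u|.$$

The bound $2/\bar u$ follows from the mean value theorem when $u\ge\bar u/2$, and is trivial otherwise. Take $u=N_j/d$ and $\bar u=\mathbb EN_j/d$, which is bounded away from zero. Subtracting a constant from $K_j$ does not change its factor in (5). Each factor therefore has $L_r$ norm at most $C\min(1,\tau)d^{-1/2}$. Hölder's inequality and integration against $\nu$ give

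$$\|P-Q^0\|^2\le Cd^{-r/2}.$$

**A finite target.** Obtain $Q^1$ by replacing each $P_S$ in $Q^0$ with the empirical law of $d^r$ draws. Squared distances between draws are at most 2. Each replacement thus has expected squared $\tau$-error at most $\min(1,\tau)d^{-r}$. Put $\theta=\kappa2^{-r}$ and

$$Q_\Phi=(1-\theta)\delta_0+\theta Q^1,\qquad P_\Phi=(1-\theta)\delta_0+\theta P.$$

The negative mass is at most $\kappa$, and part (b) follows.

### A.3 Accurate generators and part (c)

Choose $0<\tau_0\le\tau_1<\infty$ with $\nu([\tau_0,\tau_1])>0$. By (1), some $\tau$ in this interval has $\|G-P_\Phi\|_\tau\le C\|G-P_\Phi\|$. For $i=2,4$, put $f_i(y)=q_i(y)e^{-\tau|y|^2/2}$.

On the support of $P$ we have $|y|\le1$ and

$$q_2(y)=q_4(y)=-\frac{rm}{d}\cdot\frac{\gamma}{r-\gamma},$$

a negative constant. Since $q_i(0)=0$, it follows that $P_\Phi f_i\le-2c_1$ for a constant $c_1>0$.

The polynomial $q_2$ has $O(d)$ coefficients of size $O(1)$, and its other coefficients are $O(1/d)$. Equation (2) gives

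$$\|f_2\|_{\mathcal H_\tau}\le Cd^{1/2},\qquad\|f_4\|_{\mathcal H_\tau}\le Cd^{3/2}.$$

For small $c_0$, the respective hypotheses of part (c) therefore imply $Gf_i\le-c_1$.

By (4), $q_2\ge-C|y|^2$ on the orthant and $q_4\ge-C|y|^4$ everywhere. So $f_i\ge-C'$ on the relevant domain, and $G(q_i<0)\ge c_1/C'$. Decreasing $c_0$ completes the proof of Proposition 6. □

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $r>6K$. Put $\varepsilon=c_0d^{-1/2}/3$ for part (i) and $\varepsilon=c_0d^{-3/2}/3$ for part (ii). Run the assumed algorithm on $Q_\Phi$, stopping at its time bound, and draw one point $y$. In part (i), accept if $y\ge0$ and $q_2(y)<0$. In part (ii), accept if $q_4(y)<0$.

By Proposition 6(a), a far formula is never accepted. For a satisfiable formula, part (b) and Markov's inequality give $\|Q_\Phi-P_\Phi\|\le\varepsilon^K$ with probability tending to one. The target then meets the promise, and a successful run has $\|G-P_\Phi\|\le3\varepsilon$. By part (c), the formula is accepted with probability bounded away from zero.

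A constant number of repetitions distinguishes the two cases. Since $d\asymp m$, either time bound contradicts rETH. A polynomial bound gives $\mathrm{NP}=\mathrm{RP}$. □

*Proof of Theorem 2.* Take $r>\max(2,3/c)$, $\kappa=1/2$, and $m=\lfloor n^{2/r}\rfloor$. In $\mathcal F_n$, the covariate $V$ has an arbitrary law on satisfiable $m$-clause formulas of the above form. Treatment is an independent fair coin. Given $V=\Phi$, each potential outcome has law $P_\Phi$.

The estimator $\Phi\mapsto Q_\Phi$ has risk $O(d^{-r/4})=O(n^{-1/2})$. Projection onto a closed convex set in a Hilbert space is nonexpansive. This proves (i).

Suppose a polynomial-time learner has worst-case risk at most $n^{-c}$ for all large $n$. Let $V$ be uniform on any nonempty set of satisfiable formulas. Since $n^{-c}=o(d^{-3/2})$, Markov's inequality and Proposition 6(c) show that one generated point has $q_4<0$ with probability at least $c_0/2$.

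By averaging, we can fix the training sample and all coins so that this happens for a $c_0/2$ fraction of the set. The result is a polynomial-size circuit that accepts those formulas and no far formula. Remove the accepted formulas and repeat. There are $\exp\{O(m\log m)\}$ formulas, so $O(m\log m)$ circuits cover all satisfiable ones. Their disjunction solves the gap problem, giving $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

## B ALGORITHMS

Suppose symmetric tensors satisfy $\sum_{j\le J}\|T_j\|_F^2\le1$. The quadratic form $u\mapsto\sum_{j=1}^J\|T_j(u,\cdot)\|_F^2$ has trace at most one. Let $E$ be the span of its top $\ell$ eigenvectors, with $E=\mathbb R^d$ if $\ell\ge d$. Then

$$\|T_j(u,\cdot)\|_F\le|u|/\sqrt\ell\qquad(u\perp E).\tag{6}$$

Write $\Pi_E$ for orthogonal projection and $x^\perp=x-\Pi_Ex$.

### B.1 A seminorm controlling third derivatives

**Lemma 7 (Seminorm).** *Let $\ell\ge2$ and $L=2\sqrt{\log(2Jd^J)}$. There is a seminorm $\|h\|_\star\le|h|$, computable in time $d^{O(J)}$, such that $\mathbb E\|g\|_\star\le L/\sqrt\ell$ for a standard normal vector $g$, and*

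$$|\langle T_j,h\otimes u\otimes u\otimes x^{\otimes(j-3)}\rangle|\le\|h\|_\star|u|^2$$

*for $3\le j\le J$, $u\perp E$, and $|x|\le1$.*

*Proof.* Fix $j$. Let $A_a$ be the matrix of the bilinear form $(u,\xi)\mapsto\langle T_j,e_a\otimes u\otimes\xi\rangle$ on $E^\perp\times(\mathbb R^d)^{\otimes(j-2)}$. Equation (6) gives $\sum_aA_aA_a^\top\preceq I/\ell$.

The other variance, $S=\sum_aA_a^\top A_a$, can be large. We precondition it by setting $Z_a=A_a(I+\ell S)^{-1/2}$. Then

$$\sum_aZ_aZ_a^\top\preceq I/\ell,\qquad\sum_aZ_a^\top Z_a=S(I+\ell S)^{-1}\preceq I/\ell.\tag{7}$$

For $\xi=u\otimes x^{\otimes(j-3)}$, symmetry and (6) give $\xi^\top S\xi\le\|T_j(u,\cdot)\|_F^2\le|u|^2/\ell$. Hence $|(I+\ell S)^{1/2}\xi|\le\sqrt2|u|$, and

$$|\langle T_j,h\otimes u\otimes\xi\rangle|\le\sqrt2\,\Big\|\sum_ah_aZ_a\Big\|_{\rm op}|u|^2.$$

Stack the $Z_a$ block-diagonally over $j$, which preserves the bounds in (7). Define $\|h\|_\star=\sqrt2\|\sum_ah_aZ_a\|_{\rm op}$. Cauchy–Schwarz and (7) give $\|h\|_\star\le\sqrt{2/\ell}\,|h|$.

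A $d_1\times d_2$ Gaussian matrix series with both variances at most $v$ has expected norm at most $\sqrt{2v\log(d_1+d_2)}$ (Tropp, 2015, Theorem 4.1.1). This gives the expectation bound. □

### B.2 Proof of Theorem 4

Let $\ell=\lceil C_1J^4L/\varepsilon\rceil$ for a large absolute constant $C_1$, and put $\eta=2L/\ell$. The polynomial is $J^2$-Lipschitz on the unit ball. If $d<2\ell$, searching a net of the sphere meets the time bound. Otherwise let $x^*$ be a maximizer and run the following trial.

**Step 1: guess a cell.** Draw $g\sim N(0,I/\ell)$, and draw $v$ uniformly from the radius-2 ball of $E$. Define the convex set

$$\mathcal C=\{x:|x|\le1,\ \|x-g\|_\star\le2\eta,\ |\Pi_Ex-v|\le2\eta\}.$$

Markov's inequality gives $\mathbb P(\|g\|_\star\le\eta)\ge1/2$. For a symmetric set $\mathcal A$, changing variables and averaging over signs gives $\mathbb P(g\in x^*+\mathcal A)\ge e^{-\ell/2}\mathbb P(g\in\mathcal A)$. Thus, with probability at least $\frac12e^{-\ell/2}(\eta/2)^\ell$,

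$$\|x^*-g\|_\star\le\eta,\qquad|\Pi_Ex^*-v|\le\eta.$$

Assume this event, and find any $x_0\in\mathcal C$.

**Step 2: replace $p$ by a quadratic.** Put $H=\frac12\Pi_{E^\perp}\nabla^2p(x_0)\Pi_{E^\perp}$, so $\|H\|_{\rm op}\le J^3$. For $h=x-x_0$, define

$$\widehat p(x)=p(x_0)+\nabla p(x_0)^\top h+h^\top Hh.$$

We claim that

$$|p(x)-\widehat p(x)|\le CJ^4\eta\quad\text{if }|x|\le1,\ \|h\|_\star\le6\eta,\ |\Pi_Eh|\le4\eta.\tag{8}$$

Since $|h|\le2$, restricting the Hessian to $E^\perp$ changes the second-order Taylor term by at most $CJ^3\eta$. The Taylor remainder is at most

$$\sum_{j=3}^Jj^3\,|\langle T_j,h^{\otimes3}\otimes\bar x^{\otimes(j-3)}\rangle|$$

for some $|\bar x|\le1$. Replacing two copies of $h$ by $h^\perp$ changes each pairing by at most $C\eta$. Lemma 7 bounds the resulting pairing by $24\eta$. This proves (8).

**Step 3: solve a concave program.** Let $F\subseteq E^\perp$ be spanned by the top $\ell$ eigenvectors of $H$ on $E^\perp$, and let $\lambda$ be the smallest of their eigenvalues. Draw $z$ uniformly from the radius-2 ball of $F$. With probability $(\eta/2)^\ell$, we have $|\Pi_Fx^*-z|\le\eta$. Assume this too. The function

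$$\psi(x)=\widehat p(x)+\lambda(1-|x|^2)-2J^3\big(|\Pi_Ex-v|^2+|\Pi_Fx-z|^2\big)$$

is concave, because $H-\lambda I-2J^3(\Pi_E+\Pi_F)\preceq0$. Maximize it within $\eta$ over $\mathcal C\cap\{|\Pi_Fx-z|\le2\eta\}$. This set contains $x^*$, so the result $x_1$ satisfies

$$\psi(x_1)\ge\widehat p(x^*)-4J^3\eta^2-\eta.$$

**Step 4: return to the sphere.** Let $F'$ consist of the vectors in $F$ orthogonal to $x_1$ and $\nabla\widehat p(x_1)$. Its dimension is at least $\ell-2$. Draw a uniform unit vector $u\in F'$ and put

$$x_2=x_1+\sqrt{1-|x_1|^2}\,u.$$

Then $|x_2|=1$ and

$$\widehat p(x_2)=\widehat p(x_1)+(1-|x_1|^2)u^\top Hu\ge\psi(x_1).$$

For a standard normal $g'$ on $F'$, Jensen's inequality gives $\mathbb E\|g'\|_\star\le L/\sqrt\ell$. Its length is independent of its direction and has mean at least $\sqrt{\ell-3}$. Hence $\mathbb E\|u\|_\star\le\eta$, and $\|u\|_\star\le2\eta$ with probability at least $1/2$. In that case (8) applies to both $x_2$ and $x^*$, giving

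$$p(x_2)\ge p(x^*)-CJ^4\eta\ge p(x^*)-\varepsilon.$$

**Running time.** When the guesses are good, both feasible sets contain every point of the unit ball within $\eta$ of $x^*$. They therefore contain a ball of radius $\eta/2$. Singular vectors separate the seminorm constraint, so the ellipsoid method solves both programs in time $\operatorname{poly}(d^J,1/\eta)$. Abandon any trial in which it fails.

A trial succeeds with probability at least $\frac14e^{-\ell/2}(\eta/2)^{2\ell}$. Repeat it $\exp\{O(\ell\log(1/\eta))\}$ times and return the best point. □

### B.3 Proof of Theorem 3

We allow absolute constant multiples of $\varepsilon$, which rescaling removes. Let $\phi$ be the Gaussian feature map and $\mu_G=\int\phi\,dG$. A function of RKHS norm at most one is bounded by one and is 1-Lipschitz.

**Reduction to maximization.** Start with $G=\delta_{y_1}$. Put $\rho=\|Q-G\|$ and stop if $\rho\le2\varepsilon$. Otherwise let $f=(\mu_Q-\mu_G)/\rho$, find $y\in\mathcal Z$ with $f(y)\ge\sup_{\mathcal Z}f-\varepsilon$, and replace $G$ by $(1-\varepsilon^2)G+\varepsilon^2\delta_y$.

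We have $\sup_{\mathcal Z}f\ge Qf-\Delta_{\mathcal Z}(Q)=Gf+\rho-\Delta_{\mathcal Z}(Q)$. If $G$ is not a $2\varepsilon$-repair, then $f(y)-Gf\ge\varepsilon$. The update then lowers $\rho^2$ by at least $2\rho\varepsilon^3-2\varepsilon^4\ge2\varepsilon^4$. The best of $\lceil(B+1)^2\varepsilon^{-4}\rceil$ iterates is therefore a $2\varepsilon$-repair.

It remains to maximize $f=\sum_ic_i\phi(y_i)$ within $O(\varepsilon)$, where $\|f\|_{\mathcal H_1}=1$ and $\sum_i|c_i|\le(B+1)/\varepsilon$.

**Maxima far from all atoms.** Take $R=C\Lambda$ with $C$ large. Then $|f|\le\varepsilon$ at distance greater than $R$ from all atoms. If the supremum is approached in that region, any point with $f\ge-2\varepsilon$ suffices. On $\mathbb R^d$, take a distant point.

On the cube, this case forces $s^2d>R^2$. We can then choose $b=\lceil2\log_2(1/\varepsilon)\rceil$ disjoint coordinate blocks, each of squared diameter at least $4\log(1/\varepsilon)$. Consider the $2^b$ vertices that are constant on each block and zero elsewhere. Their pairwise kernel values are at most $\varepsilon^2$. Their uniform law has embedding norm at most $\sqrt2\varepsilon$, so one of them has $f\ge-2\varepsilon$.

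**Maxima near an atom.** Try each atom in turn and translate it to the origin. Then

$$f(x)=e^{-|x|^2/2}\sum_{j\ge0}\frac{\langle T_j,x^{\otimes j}\rangle}{\sqrt{j!}},\qquad T_j=\sum_i\frac{c_ie^{-|y_i|^2/2}y_i^{\otimes j}}{\sqrt{j!}},\qquad\sum_j\|T_j\|_F^2=1.$$

Let $f_J$ be the truncation at degree $J$. The numbers $\pi_j(\varrho)=e^{-\varrho^2/2}\varrho^j/\sqrt{j!}$ are square roots of Poisson probabilities. Cauchy–Schwarz and a Poisson tail bound give $|f-f_J|\le\varepsilon$ on $|x|\le R+1$ for some $J=O(R^2)$.

*Part (ii).* Enumerate radii $\varrho\le R$ on a grid of mesh $\varepsilon$. For unit $x$,

$$f_J(\varrho x)=\sum_{j\le J}\pi_j(\varrho)\langle T_j,x^{\otimes j}\rangle.$$

Theorem 4 maximizes this polynomial within $\varepsilon$. Repetition makes all calls succeed together with probability at least $2/3$.

*Part (i).* Use (6) with $\ell=\lceil J^4\varepsilon^{-2}\rceil$. Replacing the tensor factors one at a time gives

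$$\big|f_J(x)-e^{-|x^\perp|^2/2}f_J(\Pi_Ex)\big|\le\ell^{-1/2}\sum_{j\le J}j\,\pi_j(|x|)\le\varepsilon.$$

Put $\Psi(x)=(\Pi_Ex,|x|^2)$ and $\zeta=\varepsilon/(R+3)$. If two points in the radius-$(R+1)$ ball have values of $\Psi$ within $\zeta$, their values of $f$ are within $O(\varepsilon)$.

Restrict each coordinate of the translated cube to a grid of mesh $\varepsilon/d$. The statistic $\Psi$ is a sum of $d$ bounded terms, one for each coordinate. Round each term, with error at most $\zeta/(2d)$, to a common cubic lattice of dimension at most $\ell+1$. The partial sums take at most $(Cd^2\ell/\zeta)^{\ell+1}$ values.

Dynamic programming over coordinates finds one grid point for each attainable rounded total. One of these points has $\Psi$ within $\zeta$ of that of the grid point nearest the maximizer. It lies in the radius-$(R+1)$ ball and is $O(\varepsilon)$-optimal.

In both parts, return the best candidate from the near and far cases. The stated running times follow. □

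### B.4 Proof of Proposition 5

For the observed tensor $T$, put $\varepsilon=1/d$ and

$$f(y)=d^{-3/2}\langle T,y^{\otimes3}\rangle e^{-|y|^2/2}.$$

The following bounds hold with probability tending to one. By (2), $\|f\|_{\mathcal H_1}\le3$. A net argument gives $\max_{|y|=1}|\langle W,y^{\otimes3}\rangle|=O(\sqrt d)$. Thus, for an absolute $C_0$, the null gives $\sup f\le C_0\varepsilon$, and the alternative gives $f(v)\ge(e^{-1/2}\lambda_0-C_0)\varepsilon$.

Polarization writes the cubic as a combination of $O(d^3)$ cubes $\langle u,y\rangle^3$ with $|u|\le3$. The function $\langle u,y\rangle^3e^{-|y|^2/2}$ is the third derivative at zero of the smooth $\mathcal H_1$-valued curve $t\mapsto e^{t^2|u|^2/2}\phi(tu)$. Central differences approximate this derivative by measures of mass zero. We obtain a target $Q$ with $n,B\le d^{O(1)}$ whose embedding is within $\varepsilon$ of $\chi=\phi(0)+f/\varepsilon$.

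Since $f(0)=0$, every law $G$ satisfies

$$\|\mu_G-\chi\|_{\mathcal H_1}^2=\varepsilon^{-2}\|f\|_{\mathcal H_1}^2-2\varepsilon^{-1}Gf+\|G-\delta_0\|^2,$$

and the last term lies in $[0,2]$. An $\varepsilon$-repair is at most $3\varepsilon$ farther from $\chi$ than $\delta_v$ is. Both distances are $O(1/\varepsilon)$, so $Gf\ge f(v)-C\varepsilon$.

For large $\lambda_0$, the alternative therefore gives $Gf\ge(C_0+1)\varepsilon$. As $|f|\le3$, a draw has $f>C_0\varepsilon$ with probability at least $\varepsilon/3$. Under the null, no point does. Run the algorithm $d^2$ times and reject the null if any draw exceeds this level. □

## C RELATED WORK

OEP and its support-based implementation are due to Anonymous (2026), building on the estimator of Anancharoenkij & Ponnoprat (2026). Bozkurt et al. (2026) sample interventional laws through an MMD flow. Our outer loop is the conditional-gradient method associated with kernel herding (Bach et al., 2012). Lee et al. (2021) study the inner maximization for kernel density estimates with positive weights. Repair requires signed weights and error relative to the RKHS norm.

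Gharibian (2010) and Dickinson & Gijben (2014) prove hardness of weak membership for separable states and completely positive matrices. Theorem 1 adds a matching exponent, small negative mass, and an arbitrary polynomial gap. Its quadratic certificate is the copositive form of de Klerk & Pasechnik (2002). The labelling scheme adapts secure multiplication (Goldreich et al., 1987) as used in zero-knowledge proofs (Ishai et al., 2007). Broadbent & Grilo (2022) use simulatable local views to prove hardness of marginal consistency. Our additional step is the signed combination in (5), which approximates the whole kernel embedding with bounded total variation. The study of learning generators goes back to Kearns et al. (1994), and the circuit argument in Theorem 2 follows Schapire (1990).

For tensor maximization with Frobenius-relative error, de la Vega et al. (2005) use an enumeration exponential in $\varepsilon^{-2}$. Bakshi et al. (2025) combine degree truncation with subspace enumeration for product states, as Theorem 3(i) does for kernels. We know of no earlier bound with the exponent in Theorem 4. Barak et al. (2017) obtain a square-root saving in the dimension for best separable state with perfect completeness, and Brandão & Harrow (2015) estimate operator norms through covering nets. Our Gaussian guess is the standard proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991), which Latała (2006) extends to multilinear forms. The preconditioned seminorm makes the resulting cells convex and computable at every degree, and Steps 3–4 optimize within them.
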